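\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle_0}
\newcommand{\gE}{\gamma_{\rm E}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Stationary Posterior and the Entropy of a Monitored Random Walker in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walker on the line is observed through independent noisy measurements at every site. Using replicas and exact Kardar-Parisi-Zhang distributions, Gerbino, Giachetti, Le Doussal and De Luca found that the mean entropy of the posterior is $\min(\alpha,\frac12)\ln t+O(1)$ when the monitoring strength decays as $t^{-\alpha}$. We give a short elementary proof. It covers the continuum model, and every lattice measurement whose Fisher information about the occupation of a site is uniformly of order $t^{-\alpha}$. The key observation is that, for log-gamma measurements and a suitable random prior, the posterior seen from the walker is exactly stationary. Jensen's inequality transfers the resulting bound to all other measurements. In the continuum we also obtain the limit of the $O(1)$ term, for constant monitoring and for every $\alpha>0$ other than $1/2$, including the saturation constant $1+\gE+\ln2$. Corrections that vanish at late times are not computed.
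\end{abstract}

\maketitle

When a system is watched as it evolves, its dynamics creates uncertainty and the measurements remove it. In quantum circuits this balance produces entanglement transitions~\cite{LCF,SRN}. In classical systems it is a question of Bayesian inference~\cite{NJ}. In both settings the law of the record depends on the state being inferred, and averages over records are usually computed with replicas.

The simplest classical example is one random walker hidden in a noisy background. Its detection was studied in Ref.~\cite{ACHZ}. Its posterior is described by a directed polymer, and hence by the Kardar-Parisi-Zhang (KPZ) equation~\cite{JM,KL,tree,MN}. Gerbino, Giachetti, Le Doussal and De Luca~\cite{GGLD} recently considered a monitoring strength of order $n^{-\alpha}$ at step $n$ in one dimension. Their main result is that the mean Shannon entropy of the posterior obeys
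\begin{equation}\label{main}
S_n=\begin{cases}\alpha\ln n+O(1),&0\le\alpha\le1/2,\\[2pt]
\frac12\ln n+O(1),&\alpha>1/2.\end{cases}
\end{equation}
They work in the continuum limit. The case $\alpha=0$ uses Fredholm determinant and Pfaffian formulas. The case $\alpha>0$ uses expansions of a Lieb-Liniger problem, continued analytically in the number of replicas. We know of no earlier rigorous derivation.

In this Letter we prove Eq.~\eqref{main}, with the monitoring strength measured by the Fisher information~\eqref{J} below. There are three steps. A convexity argument reduces all measurements to log-gamma measurements of constant strength. For these we exhibit a stationary posterior, whose entropy is an explicit upper bound. A second moment gives the matching lower bound. One further lemma yields the additive constants found in Ref.~\cite{GGLD} for the continuum model.

\textit{Discrete model and the directed polymer.}---Let $X_n$ be a simple random walk on $\mathbb Z$ with $X_0=0$. At step $n\ge1$ each site $j$ returns an outcome $a_j^{(n)}$. Given the path, the outcomes are independent, with density $P_{1,n}$ if $j=X_n$ and $P_{0,n}$ otherwise, where $P_{1,n}\ll P_{0,n}$. Write $Y_n$ for the outcomes of step $n$, and $H$ and $I$ for entropy and mutual information. Then
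\[
S_n=H(X_n\mid Y_1,\dots,Y_n)\le h_n:=H(X_n),
\]
and $h_n=\frac12\ln(\pi en/2)+o(1)$ is the entropy of a binomial law.

The posterior is $z_j/Z$, where $Z=\sum_jz_j$ and
\[
z_j^{(n)}=\tfrac12\,\ell_j^{(n)}\big(z_{j-1}^{(n-1)}+z_{j+1}^{(n-1)}\big),\qquad z^{(0)}_j=\delta_{j,0}.
\]
Here $\ell_j^{(n)}$ is the ratio $P_{1,n}/P_{0,n}$ at $a_j^{(n)}$. Let $\E$ denote the true average, and $\av{\cdot}$ the average with all outcomes drawn from $P_{0,n}$. The joint law of $X_n=j$ and the record has density $z_j$ with respect to the latter. Hence, whenever the $\ell$'s are square integrable,
\begin{equation}\label{Sz}
S_n=\av{Z\ln Z}-\sum_j\av{z_j\ln z_j}.
\end{equation}

For $0\le\lambda<1$ put $P_{\lambda,n}=(1-\lambda)P_{0,n}+\lambda P_{1,n}$ and
\begin{equation}\label{J}
J_n(\lambda)=\int\frac{(P_{1,n}-P_{0,n})^2}{P_{\lambda,n}}\,da .
\end{equation}
This is the Fisher information of one outcome about the probability $\lambda$ that its site is occupied. The value $J_n(0)=\av{(\ell-1)^2}$ is the variance that defines the monitoring strength in Ref.~\cite{GGLD}. That work has two examples, and for both $J$ is nearly independent of $\lambda$ at weak monitoring (Sec.~A of the End Matter, EM). Gaussian measurements, $P_s=\mathcal N(s\beta,1)$, have
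\begin{equation}\label{Jgauss}
\frac{\beta^2}{1+\beta^2/4}\le J(\lambda)\le e^{\beta^2}-1 .
\end{equation}
In log-gamma measurements with parameter $\theta>1/2$, the variable $w=1/a$ has the gamma law of shape $2\theta+1-s$ under $P_s$. Then $\ell=2\theta/w$ and
\begin{equation}\label{Jlg}
\frac1{2\theta+1}\le J(\lambda)\le\frac1{2\theta-1}.
\end{equation}

The continuum model is the stochastic heat equation
\[
\partial_tz=\partial_x^2z+\sqrt{2c(t)}\,\xi z,\qquad z(x,0)=\delta(x),
\]
with $\xi$ a space-time white noise. With $Z=\int z\,dx$ and a bar for the noise average, its entropy is $\bar S(t)=\overline{Z\ln Z}-\int\overline{z\ln z}\,dx$.

\begin{theorem}
Let $\alpha\ge0$.

(a) Suppose that $A^{-1}n^{-\alpha}\le J_n(\lambda)\le An^{-\alpha}$ for some constant $A$, all $\lambda$ and all large $n$. Then Eq.~\eqref{main} holds. For $\alpha=0$ only the lower bound on $J_n$ is needed, so every fixed pair $P_0\ne P_1$ gives bounded entropy.

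(b) Let $c\ge0$ be bounded and piecewise continuous, with $t^\alpha c(t)\to K\in(0,\infty)$. If $\alpha=0$, let $c$ be constant. Put $S_\infty=1+\gE+\ln2$. Then, as $t\to\infty$,
\[
\bar S(t)=\begin{cases}
S_\infty-\ln c(t)+o(1),&0\le\alpha<1/2,\\[2pt]
\frac12\ln t+O(1),&\alpha=1/2,\\[2pt]
\frac12\ln(4\pi et)+o(1),&\alpha>1/2.
\end{cases}
\]
\end{theorem}

The proof of (a) is self-contained. Part (b) also uses the standard convergence of lattice polymers to the stochastic heat equation, only to identify $\bar S$ as a limit of lattice entropies. Below, $C$ denotes absolute constants.

\textit{Comparison of measurements.}---The first lemma is the binary case of the ``less noisy'' ordering of channels and of its tensorization~\cite{vD,MP,PW}.

\begin{lemma}\label{cmp}
If two protocols satisfy $J_k(\lambda)\ge\tilde J_k(\lambda)$ for all $\lambda$ and all $k\le n$, then $S_n\le\tilde S_n$.
\end{lemma}

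\begin{proof}
The walk can reach only finitely many space-time sites, so it suffices to change the measurement at one of them. Let $a$ be its outcome and $Y'$ all the other outcomes. Let $\Lambda$ be the probability that the site is occupied given $(X_n,Y')$, and put $\bar\Lambda=\E[\Lambda\mid Y']$. Neither depends on the measurement used at this site. The law of $a$ is $P_\Lambda$ given $(X_n,Y')$, and $P_{\bar\Lambda}$ given $Y'$. Therefore
\[
H(X_n\mid Y',a)=H(X_n\mid Y')-\E\big[\Psi(\Lambda)-\Psi(\bar\Lambda)\big],
\]
where $\Psi(\lambda)=\int P_\lambda\ln(P_\lambda/P_{1/2})\,da$. This function is continuous on $[0,1]$, and $\Psi''=J$ in the interior. So $\Psi-\tilde\Psi$ is convex, and Jensen's inequality gives the claim.
\end{proof}

Let $S_n^\theta$ be the entropy under log-gamma measurements with constant parameter $\theta$. Every protocol can be bounded by it from both sides. If $J_k\le1/(2\theta+1)$ during the last $m$ steps, $n-m<k\le n$, then
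\begin{equation}\label{low}
S_n\ge S_m^\theta .
\end{equation}
Indeed, revealing $X_{n-m}$ can only lower the entropy. It leaves an $m$-step problem, to which Lemma~\ref{cmp} and Eq.~\eqref{Jlg} apply.

If instead $J_k\ge1/(2\theta-1)$ for $n_0<k\le n$, then
\begin{equation}\label{up}
S_n\le S_n^\theta+\big(h_{n_0}-S_{n_0}^\theta\big).
\end{equation}
To see this, let $Y'$ and $Y''$ be the log-gamma records up to and after step $n_0$. Discarding our own first $n_0$ steps of data and applying Lemma~\ref{cmp} gives
\[
S_n\le H(X_n\mid Y'')=S_n^\theta+I(X_n;Y'\mid Y'').
\]
By the Markov property, the last term is at most $I(X_{n_0};Y')=h_{n_0}-S^\theta_{n_0}$.

\textit{Constant monitoring.}---We now bound $S_n^\theta$. Write $\Gamma_u$ for independent gamma variables of shape $u$. We use the beta-gamma identity: if $b\sim\Beta(u,v)$ is independent of $w\sim\Gamma_{u+v}$, then $wb$ and $w(1-b)$ are independent gamma variables of shapes $u$ and $v$.

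Let $f$ be the random positive function on $2\mathbb Z$ with $f_0=1$ whose fractions $b_j=f_{j+1}/(f_{j-1}+f_{j+1})$, for odd $j$, are independent with laws
\begin{equation}\label{beta}
b_j\sim\begin{cases}\Beta(\theta+1,\theta),&j<0,\\ \Beta(\theta,\theta+1),&j>0.\end{cases}
\end{equation}
Each step away from the origin multiplies $f$ by an independent copy of $\rho=\Gamma_\theta/\Gamma_{\theta+1}$. Since $\E\ln\rho<0$, the sum $|f|=\sum_jf_j$ is almost surely finite.

Consider a modified experiment. The observer is handed $f$, and $X_0$ is drawn from the prior $f/|f|$. The walk and the log-gamma measurements then run as before. Let $\F_n=\sigma(f,Y_1,\dots,Y_n)$, and let $q^{(n)}$ be the law of $X_n$ given $\F_n$.

\begin{lemma}\label{stat}
For every $n\ge0$, the posterior seen from the walker, $\big(q^{(n)}_{X_n+j}/q^{(n)}_{X_n}\big)_{j\in2\mathbb Z}$, has the law of $f$.
\end{lemma}

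The algebra in the proof is that of Sepp\"al\"ainen's stationary log-gamma polymer~\cite{Sep}. A closely related size-biasing of beta variables gives the invariant environment seen from a walker in Sec.~8 of Ref.~\cite{GRSY}.

\begin{proof}
For $n=0$, put $f^i_j=f_{i+j}/f_i$. The density of $\Beta(\theta+1,\theta)$ relative to $\Beta(\theta,\theta+1)$ is $b/(1-b)$. Weighting by $f_i$ therefore exchanges the two laws in Eq.~\eqref{beta} at the sites between $0$ and $i$. This means that $\E[f_iF(f^i)]=\E F(f)$ for all $F\ge0$. Since $1/|f|=f^i_{-i}/|f^i|$, we get
\begin{align*}
\E F(f^{X_0})&=\sum_i\E\big[f_iF(f^i)/|f|\big]\\
&=\sum_i\E\big[F(f)f_{-i}/|f|\big]=\E F(f).
\end{align*}

Assume the claim for $q=q^{(n)}$, and let $q'=q^{(n+1)}$. Label sites relative to $X_{n+1}$, so that the previous position is $\pm1$. For even $j$ set $b_j=q_{j+1}/(q_{j-1}+q_{j+1})$. Given the last step, the $b_j$ are independent and follow Eq.~\eqref{beta} for $j\ne0$, while $b_0$ has one or the other law according to the step. The equal mixture of these two laws is $\Beta(\theta,\theta)$.

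The new outcomes $w_j$ are independent of each other and of the $b$'s. Their shape is $2\theta+1$ for $j\neq0$ and $2\theta$ for $j=0$. At every site this is the sum of the two beta parameters. So $U_j=w_jb_j$ and $V_j=w_j(1-b_j)$ are all independent gamma variables. The shapes of $(U_j,V_j)$ are $(\theta+1,\theta)$ for $j<0$, $(\theta,\theta)$ for $j=0$, and $(\theta,\theta+1)$ for $j>0$.

Bayes' rule reads
\[
q'_j\propto\frac{q_{j-1}+q_{j+1}}{w_j}=\frac{q_{j+1}}{U_j}=\frac{q_{j-1}}{V_j}.
\]
Thus $q'_{i+1}/q'_{i-1}=U_{i-1}/V_{i+1}$ for odd $i$. The pairs $(U_{i-1},V_{i+1})$ are independent, with shapes $(\theta+1,\theta)$ for $i<0$ and $(\theta,\theta+1)$ for $i>0$. This is Eq.~\eqref{beta}.
\end{proof}

It follows that the entropy of the modified experiment does not depend on time:
\[
H(X_n\mid\F_n)=-\E\ln q^{(n)}_{X_n}=\E\ln|f|=:S_*(\theta).
\]
If $X_0$ is revealed as well, $f$ becomes irrelevant and we are back to the original problem. Hence
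\begin{equation}\label{gap}
S_*(\theta)-S_n^\theta=I(X_0;X_n\mid\F_n)\ge0 .
\end{equation}

To compute $S_*$, write $|f|=1+R+R'$, where $R$ and $R'$ are independent copies of $\rho_1+\rho_1\rho_2+\cdots$. The law of $R$ solves $R\overset{d}{=}\rho(1+R)$, and the solution is unique because $\rho_1\cdots\rho_k\to0$. By the beta-gamma identity, $R=\Gamma_\theta/\Gamma_1$ is a solution, since $\Gamma_{\theta+1}/(1+R)$ is then a $\Gamma_1$ variable. This is the Chamayou-Letac form of Dufresne's identity~\cite{CL,Duf}.

Thus $u=R/(1+R)$ is $\Beta(\theta,1)$, with moments $\E u^k=\theta/(\theta+k)$. With $u'=R'/(1+R')$ we have $|f|=(1-uu')/[(1-u)(1-u')]$. Expanding the logarithms gives
\begin{align}
S_*(\theta)&=\sum_{k\ge1}\frac1k\Big[\frac{2\theta}{\theta+k}-\frac{\theta^2}{(\theta+k)^2}\Big]\nonumber\\
&=\gE+\psi(\theta+1)+\theta\psi'(\theta+1)\nonumber\\
&=\ln\theta+1+\gE+o(1)\qquad(\theta\to\infty),\label{Sstar}
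\end{align}
where $\psi$ is the digamma function.

The lower bound is the usual second-moment computation for polymers~\cite{Comets}. Put $G_j=\Pr(X_m=j)=\av{z^{(m)}_j}$ and $\Sigma_m=\sum_j\av{(z^{(m)}_j-G_j)^2}$. Let $g_k=\binom{2k}k4^{-k}=O(k^{-1/2})$ be the probability that two independent walks coincide at step $k$.

\begin{lemma}\label{second}
If $J_k(0)\le\kappa$ for all $k\le m$, where $0<\kappa<1/2$, then
\[
\Sigma_m\le2\kappa(1-4\kappa^2)^{-m},\qquad S_m\ge-\ln(g_m+\Sigma_m).
\]
\end{lemma}

\begin{proof}
With $X'$ an independent copy of $X$,
\[
\sum_j\av{z_j^2}=\E\Big[\mathbf 1_{X_m=X'_m}\prod_{k=1}^m\big(1+J_k(0)\mathbf 1_{X_k=X'_k}\big)\Big].
\]
Expand the product. The term of order zero is $g_m=\sum_jG_j^2$, so the other terms add up to $\Sigma_m$. Since $\sum_{k\ge0}g_ks^k=(1-s)^{-1/2}$, the term of order $r\ge1$ is at most $\kappa^r$ times the coefficient of $s^m$ in $(1-s)^{-(r+1)/2}$. That coefficient is the sum of the coefficients of order at most $m$ in $(1-s)^{-(r-1)/2}$. It is therefore at most $s^{-m}(1-s)^{-(r-1)/2}$ for any $s\in(0,1)$. Take $s=1-4\kappa^2$ and sum over $r$.

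For the second claim, use Eq.~\eqref{Sz}. Jensen's inequality gives $\av{Z\ln Z}\ge0$, and also
\[
\sum_j\av{z_j\ln z_j}=\E\ln z_{X_m}\le\ln\sum_j\av{z_j^2}.\qedhere
\]
\end{proof}

\textit{Time-dependent power-law monitoring.}---We can now prove part (a). Let $\mu=\min(\alpha,1/2)$, and let the hypothesis hold after step $n_0$.

For the upper bound, choose $\theta$ with $2\theta-1=An^\alpha$. Equations~\eqref{up}, \eqref{gap} and \eqref{Sstar} give
\[
S_n\le S_*(\theta)+h_{n_0}\le\alpha\ln n+O(1).
\]
Together with $S_n\le h_n$, this is $S_n\le\mu\ln n+O(1)$. For $\alpha=0$ nothing more is needed, since $S_n\ge0$. A fixed pair $P_0\neq P_1$ qualifies because $J\ge\int(P_1-P_0)^2/(P_0+P_1)\,da>0$.

For the lower bound when $\alpha>0$, take $n$ large, $m=\lceil n^{2\mu}/2\rceil$ and $2\theta+1=(n/2)^\mu/A$. The last $m$ steps all have $k\ge n/2$, so Eq.~\eqref{low} applies. In Lemma~\ref{second} we may take $\kappa=1/(2\theta-1)=O(n^{-\mu})$. Then $\kappa^2m$ is bounded and $g_m+\Sigma_m=O(n^{-\mu})$. Hence $S_n\ge S_m^\theta\ge\mu\ln n-O(1)$. This proves Eq.~\eqref{main}.

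\textit{Continuum limit and additive constants.}---The two upper bounds $h_m$ and $S_*(\theta)$ are sharp at short and long times, respectively. The next lemma is proved in Sec.~B of the EM.

\begin{lemma}\label{sharp}
For $\theta\ge2$, $m\ge1$ and $y=\sqrt m/\theta$,
\begin{align}
0\le h_m-S_m^\theta&\le Cy^{1/3}e^{Cy^2},\label{short}\\
0\le S_*(\theta)-S_m^\theta&\le C/y .\label{long}
\end{align}
\end{lemma}

In particular, $S_*(\theta)$ is the exact saturation value of the lattice log-gamma model for $\theta\ge2$.

Now let $\Delta t=\Delta x^2/2\to0$ and $n=\lfloor t/\Delta t\rfloor$. Use Gaussian measurements with $\beta_k^2=c(k\Delta t)\Delta x/2$, as in Ref.~\cite{GGLD}. Then (Sec.~C of the EM)
\begin{equation}\label{limit}
S_n+\ln(2\Delta x)\to\bar S(t).
\end{equation}
By Eqs.~\eqref{Jgauss} and \eqref{Jlg}, a strength $\bar c$ corresponds to $\theta\sim1/(\bar c\Delta x)$. For such $\theta$ and $m\sim\tau/\Delta t$ we have $y\to\bar c\sqrt{2\tau}$ and
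\begin{align*}
S_*(\theta)+\ln(2\Delta x)&\to S_\infty-\ln\bar c,\\
h_m+\ln(2\Delta x)&\to\tfrac12\ln(4\pi e\tau).
\end{align*}
For $0\le t_0<t$ and $0<\tau\le t$, put $c_-=\inf_{[t_0,t]}c$ and $c_+=\sup_{[t-\tau,t]}c$, both assumed positive. Write $\omega(y)=Cy^{1/3}e^{Cy^2}$. In the limit, $S_n\le h_n$, Eqs.~\eqref{low} and \eqref{up}, and Lemma~\ref{sharp} become
\begin{subequations}
\begin{align}
\bar S(t)&\le S_\infty-\ln c_-+\omega(c_-\sqrt{t_0}),\label{c1}\\
\bar S(t)&\ge S_\infty-\ln c_+-C/(c_+\sqrt\tau),\label{c2}\\
\bar S(t)&\le\tfrac12\ln(4\pi et),\label{c3}\\
\bar S(t)&\ge\tfrac12\ln(4\pi e\tau)-\omega(c_+\sqrt\tau).\label{c4}
\end{align}
\end{subequations}
Part (b) follows by choosing $t_0$ and $\tau$. In each case we fix $\epsilon\in(0,1)$, let $t\to\infty$, and then let $\epsilon\to0$.

\textit{Case $\alpha\ge1/2$.}---Use Eqs.~\eqref{c3} and \eqref{c4} with $\tau=(1-\epsilon)t$. For $\alpha>1/2$ we have $c_+\sqrt\tau\to0$, so the bounds agree up to $\frac12\ln(1-\epsilon)+o(1)$. For $\alpha=1/2$ we keep $\epsilon$ fixed. Then $c_+\sqrt\tau$ is bounded, and the bounds agree up to $O(1)$.

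\textit{Case $0\le\alpha<1/2$.}---For constant $c$, take $t_0=0$ and $\tau=t$ in Eqs.~\eqref{c1} and \eqref{c2}. This gives
\[
0\le S_\infty-\ln c-\bar S(t)\le C/(c\sqrt t).
\]
For $\alpha>0$, choose $t_0$ so that $c(s)\ge(1-\epsilon)Ks^{-\alpha}$ for $s\ge t_0$. Then $(1-\epsilon)Kt^{-\alpha}\le c_-\le c(t)\to0$, so the last term of Eq.~\eqref{c1} vanishes. In Eq.~\eqref{c2} take $\tau=\epsilon t$. Then $c_+/c(t)\to(1-\epsilon)^{-\alpha}$ and $c_+\sqrt\tau\to\infty$. Both bounds equal $S_\infty-\ln c(t)+O(\epsilon)+o(1)$. This completes the proof of the Theorem.

\textit{Discussion.}---Equation~\eqref{main} expresses a competition between two lengths. One is the diffusive width $\sqrt n$. The other is the width $\theta$ of the stationary posterior, which is of the order of the inverse monitoring strength. The entropy is the logarithm of the smaller one, up to a bounded term. In Eq.~\eqref{Sz} this number is the difference of two free energies that grow linearly in time at constant monitoring. Working in the frame of the walker avoids computing either of them.

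Reference~\cite{GGLD} goes beyond its main result by expanding the terms that vanish at late times. It also argues that the $O(1)$ term converges at $\alpha=1/2$. We have not derived these refinements, and our error bounds are weaker than the rates predicted there. Equation~\eqref{gap} suggests a way to study them, since it identifies the distance to saturation with the information that the present position carries about the initial one, given the record.

\section*{End Matter}

\textit{A) Fisher information of the two examples.}---The function $J$ is convex, so $J(\lambda)\le\max\{J(0),J(1)\}$. For any statistic $T$, the Cauchy-Schwarz inequality gives
\[
J(\lambda)\ge(\E_{P_1}T-\E_{P_0}T)^2/\Var_{P_\lambda}T .
\]
In the Gaussian case $J(0)=J(1)=e^{\beta^2}-1$. The statistic $T=a$ has mean shift $\beta$ and variance $1+\lambda(1-\lambda)\beta^2$, which gives Eq.~\eqref{Jgauss}. In the log-gamma case $J(0)=\av{\ell^2}-1=1/(2\theta-1)$ and $J(1)=\av{1/\ell}-1=1/(2\theta)$. The statistic $T=w$ has mean shift $-1$ and variance $2\theta+1-\lambda^2$, which gives Eq.~\eqref{Jlg}.

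\textit{B) Proof of Lemma~\ref{sharp}.}---Both estimates rest on one inequality. Let $p_j\ge0$ be random, and let $q_j$ and $v_j$ be its conditional mean and variance given some $\sigma$-field. By Jensen's inequality, the conditional mean of $p_j\ln(p_j/q_j)$ is at most $q_j\ln(1+v_j/q_j^2)$. Since $\ln(1+x)\le3x^{1/3}$, this is at most $3(q_jv_j)^{1/3}$. H\"older's inequality then gives
\begin{equation}\label{holder}
\E\sum_jp_j\ln\frac{p_j}{q_j}\le3\big(\E\|p-q\|^2\big)^{\frac13}\Big(\E\sum_j\sqrt{q_j}\Big)^{\frac23},
\end{equation}
where $\|\cdot\|$ is the $\ell^2$ norm.

For short times, rewrite Eq.~\eqref{Sz} as
\begin{equation}\label{hS}
h_m-S_m=\sum_j\av{z_j\ln(z_j/G_j)}-\av{Z\ln Z}.
\end{equation}
Drop the last term and apply Eq.~\eqref{holder} under $\av{\cdot}$, with $p=z$ and $q=G$. The Cauchy-Schwarz inequality with weights $1+j^2/m$ gives $\sum_j\sqrt{G_j}\le Cm^{1/4}$. Hence $h_m-S_m\le C(\sqrt m\,\Sigma_m)^{1/3}$. Lemma~\ref{second}, with $\kappa=1/(2\theta-1)\le1/3$, now yields Eq.~\eqref{short}.

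For long times we use the modified experiment. The idea comes from filter stability~\cite{COC}: two posteriors that differ predict different observations, and so their relative entropy decreases. Put
\begin{gather*}
\delta_n=I(X_0;X_n\mid\F_n),\qquad d_n=I(X_0;X_n\mid\F_{n-1}),\\
i_n=I(X_0;Y_n\mid\F_{n-1}).
\end{gather*}
By Eq.~\eqref{gap}, $\delta_n=S_*(\theta)-S_n^\theta$. The position $X_n$ depends on the past only through $X_{n-1}$, and $Y_n$ only through $X_n$. Data processing and the chain rule therefore give
\begin{equation}\label{chain}
d_n\le\delta_{n-1},\qquad\delta_n=d_n-i_n .
\end{equation}

Let $p$ and $q$ be the laws of $X_n$ given $(\F_{n-1},X_0)$ and given $\F_{n-1}$. Then $d_n$ is the left side of Eq.~\eqref{holder}. Since $q_j=\frac12(q^{(n-1)}_{j-1}+q^{(n-1)}_{j+1})$, Lemma~\ref{stat} and $R\overset{d}{=}\Gamma_\theta/\Gamma_1$ give
\[
\E\sum_j\sqrt{q_j}\le\sqrt2\,\E\sqrt{|f|}\le\sqrt2\,\big(1+2\sqrt{\pi\theta}\big).
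\]
Consequently $d_n^3\le C\theta\,\E\|p-q\|^2$.

Next, $i_n=\E D(\nu_p\|\nu_q)$, where $D$ is relative entropy and $\nu_p$ is the law of $Y_n$ when $X_n\sim p$. Fix $p$ and $q$, and consider the statistic
\[
T=\sum_j(p_j-q_j)(w_j-2\theta-1).
\]
Given $X_n=i$, it has mean $q_i-p_i$ and second moment $(2\theta+1)\|p-q\|^2$. Its means under $\nu_p$ and $\nu_q$ thus differ by $\|p-q\|^2$. By the Cauchy-Schwarz inequality,
\begin{align*}
\|p-q\|^4&\le\int(\sqrt{\nu_p}-\sqrt{\nu_q})^2\int T^2(\sqrt{\nu_p}+\sqrt{\nu_q})^2\\
&\le D(\nu_p\|\nu_q)\cdot4(2\theta+1)\|p-q\|^2 .
\end{align*}
The second line bounds the squared Hellinger distance by $D$. So $\E\|p-q\|^2\le C\theta\,i_n$.

Together, the two estimates say that $i_n\ge\eta d_n^3$ with $\eta=1/(C\theta^2)$. By Eq.~\eqref{chain}, $\delta_n\le d_n(1-\eta d_n^2)$. As long as $\delta_n>0$, it follows that
\[
\delta_n^{-2}\ge d_n^{-2}+2\eta\ge\delta_{n-1}^{-2}+2\eta .
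\]
Since $\delta_n$ is nonincreasing, $\delta_m\le(2\eta m)^{-1/2}$ in all cases. This is Eq.~\eqref{long}.

\textit{C) Continuum limit.}---We justify Eq.~\eqref{limit} using Theorem~2.3 of Ref.~\cite{CSZ}. Consider multilinear polynomials in independent, centered variables of unit variance with uniformly integrable squares, indexed by cells of volume $v\to0$. Suppose that, for each $r$, the coefficients of degree $r$ multiplied by $v^{-r/2}$ converge in $L^2$. Suppose also that the total variance of the terms of degree above $r$ tends to zero as $r\to\infty$, uniformly in $v$. The theorem states that the polynomials then converge in law to the Wiener chaos series with the limiting kernels.

Both $Z$ and $\hat z_j=z_j/G_j$ are such polynomials in the normalized variables $\ell-1$, whose fourth moments are bounded. For constant $c$ and $j\Delta x\to x$, the hypotheses are verified in Refs.~\cite{AKQ,CSZ}. The limits are $\int z(x,t)\,dx$ and $z(x,t)/G(x,t)$, with $G$ the heat kernel. Compared with the constant $\sup c$, a time-dependent $c$ multiplies the kernels by factors at most one, which converge almost everywhere to $\prod_i\sqrt{c(t_i)/\sup c}$. This preserves both hypotheses and produces the chaos series for $c(t)$.

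It remains to pass to the limit in Eq.~\eqref{hS}, with $m=n$ and $\kappa=O(n^{-1/2})$. The expansion in Lemma~\ref{second}, without the final coincidence, gives $\av{(Z-1)^2}\le(1-4\kappa^2)^{-n}=O(1)$. So $\av{Z\ln Z}$ converges. For fixed $L$, the local limit theorem and Lemma~\ref{second} give
\[
\sum_{|j\Delta x|\le L}G_j\av{\hat z_j^2}=O(\sqrt n)\,(g_n+\Sigma_n)=O(1).
\]
By uniform integrability, the part $|j\Delta x|\le L$ of $\sum_jG_j\av{\hat z_j\ln\hat z_j}$ converges to its continuum counterpart. The remaining terms are nonnegative. On those sites the same weighted Cauchy-Schwarz bound gives $\sum_j\sqrt{G_j}=O(n^{1/4}L^{-1/2})$. By Eq.~\eqref{holder}, their contribution is $O(L^{-1/3})$, uniformly in $\Delta x$. Letting $L\to\infty$ gives $h_n-S_n\to\frac12\ln(4\pi et)-\bar S(t)$, which is Eq.~\eqref{limit}.

\end{document}
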